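# Dendrograms or Universal Paths: A Dichotomy for Fixed-Order Polyhedral Feature Grouping

Claude

*Autonomous unpublished manuscript*

## Abstract

Discriminative Feature Grouping (DFG) penalizes all triples of coefficients, which creates kinks at which the coefficients stay distinct. We determine what such kinks do to the solution path. We consider every regularizer obtained by summing a fixed rational, convex, piecewise linear, homogeneous and shift-invariant function over all $r$-tuples of $d$ coefficients. The design is the identity, so the only data are $d$ numbers. If all kinks lie at ties, the path is known to be a dendrogram. We prove that in every other case the path is universal: for suitable data, the fusion of two features follows any prescribed one-parameter ReLU program, with $d$ linear in the program's size. In the worst case two features therefore fuse and split $2^{\Omega(d)}$ times, and it is NP-complete to decide whether a given grouping occurs in a given range of the tuning parameter. For DFG, the path can contain $2^{\Omega(d)}$ different groupings, and NP-completeness holds with an unrestricted range. Even one high-accuracy solution is as hard to compute as a solution of a general linear program. The proofs store a linear system in the additive relations among the coefficients.

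## Introduction

A regression model with many features is easier to estimate and interpret when features that act alike share a coefficient. The generalized fused Lasso (GFLasso) (Friedman et al. 2007) and OSCAR (Bondell and Reich 2008) find such groups by penalizing every pair of coefficients. Under an orthogonal design, pairwise fusion is well understood. One solution costs a sort (Lin et al. 2019), and groups merge but never split as the tuning parameter grows (Hocking et al. 2011). The same holds for permutation-invariant Lovász extensions (Bach 2011).

Pairwise fusion tends to merge groups whose coefficients are close. To counter this, Han and Zhang (2015) proposed Discriminative Feature Grouping (DFG), which penalizes every triple. They attribute its discriminating effect to new sharp points of the regularizer, at which the coefficients remain different. They also suggest studying it through its solution paths in the orthogonal case. Can a regularizer, of order three or higher, have such sharp points and keep a manageable path?

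We show that no shift-invariant, homogeneous polyhedral regularizer of fixed order can. One kink away from the ties is enough to make the path universal, even with the identity design, unit weights and no graph. Table 1 summarizes the consequences.

| | Kinks only at ties (known) | Any other kink (this paper) |
|---|---|---|
| One high-accuracy solution | $O(d\log d)$ operations | as hard as linear programming |
| Times a pair fuses or splits | at most once | $2^{\Omega(d)}$ |
| Does a given grouping occur in a given range? | polynomial time | NP-complete |

Table 1: Worst-case behavior of the regularizers in problem (1).

Exponentially long paths are known for the Lasso (Mairal and Yu 2012) and for support vector machines (Gärtner, Jaggi, and Maria 2012). Disser and Skutella (2015) encode NP-hard problems in the successive steps of flow algorithms. Several structured problems are as hard as linear programming (Itai 1978; Průša and Werner 2015; Ding, Kyng, and Zhang 2022), and Kyng and Zhang (2017) reduce general linear systems to averaging equations. All these constructions place the hard instance in a matrix or a graph. Here neither is available: the regularizer is permutation invariant, and the input is an unordered collection of numbers. We know of no earlier result of these kinds in that setting.

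Our main tool is a set of integers whose short additive relations are exactly those of a prescribed system. For DFG these relations are three-term arithmetic progressions. We borrow addition gates from the reductions above and the iterated tent map from the study of deep networks (Telgarsky 2016). Lemma 2 is a variant of a classical argument for tensor-product parity checks (Wolf 1965).

**Notations:** We write $[s]=\{1,\dots,s\}$, $x_+=\max\{x,0\}$ and $x_-=(-x)_+$. For a tuple $T$ of indices, $\beta_T$ is the corresponding subvector. The *grouping* of $\beta$ is the partition of the features into sets with equal coefficients. Unmarked norms are Euclidean. All constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on the template $f$ defined next.

## Background

This section defines the class of regularizers and records two elementary facts.

A *template* of order $r$ is a function $f(x)=\max_{a\in\mathcal A}\langle a,x\rangle$, where $\mathcal A\subset\mathbb Q^r$ is the vertex set of a polytope and the coordinates of each $a\in\mathcal A$ sum to zero. We study

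$$
\hat\beta(y,\lambda)=\arg\min_{\beta\in\mathbb R^d}\ \tfrac12\|y-\beta\|^2+\lambda R(\beta),\qquad R(\beta)=\sum_T f(\beta_T),\tag{1}
$$

where $T$ runs over all ordered $r$-tuples of distinct features. Scaling $f$ only rescales $\lambda$, so we assume $\mathcal A\subset\mathbb Z^r$.

The template $|x_1-x_2|$ gives the fusion term of GFLasso. The template $\max\{|x_1-x_2|,|x_1-x_3|\}$ gives twice the DFG regularizer. By Eq. (6) of Han and Zhang (2015), this is

$$
R(\beta)=(d-2)\sum_{j<k}|\beta_j-\beta_k|+\sum_i\sum_{\substack{j<k\\ j,k\ne i}}|2\beta_i-\beta_j-\beta_k|.\tag{2}
$$

We call $f$ *ordinal* if it is differentiable at every point with pairwise distinct coordinates, and *discriminating* otherwise. Thus GFLasso is ordinal and DFG is discriminating.

A *kink form* is a linear form $\beta\mapsto\langle a-a',\beta_T\rangle$, where $[a,a']$ is an edge of the polytope.

- **F.1** If no kink form vanishes at $\beta$, then $\nabla R(\beta)$ exists and has integer entries of size $O(d^{r-1})$. Moreover, $R(\beta')=\langle\nabla R(\beta),\beta'\rangle$ whenever no kink form has strictly opposite signs at $\beta$ and $\beta'$.
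- **F.2** If $g\in\partial R(\beta)$ and $\beta_i<\beta_j$, then $g_i\le g_j$. If $y_i\le y_j$, then $\hat\beta_i\le\hat\beta_j$.

F.1 holds because a vertex maximizes a linear function as soon as no neighbor is better. F.2 follows by swapping the two coordinates and using the uniqueness of $\hat\beta$.

## The Dichotomy

This section states the results. The *tuning problem* takes a rational $y$, a partition of the features and an interval $I$. It asks whether $\hat\beta(y,\lambda)$ has this grouping for some $\lambda\in I$.

### Ordinal Templates

The first statement is known (Bach 2011), and we include a short proof later.

**Theorem 1** *Let $f$ be ordinal. Then (1) can be solved in $O(d\log d)$ arithmetic operations. Groups never split as $\lambda$ grows, the path has at most $d$ groupings, and the tuning problem is solvable in polynomial time.*

### Discriminating Templates

A *ReLU program* has two inputs $w_{-1},w_0\ge0$ and $n$ gates

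$$
w_k=(w_i\pm w_j)_+,\qquad i,j<k,\quad k=1,\dots,n,
$$

of which $m$ are marked as outputs. We run it on the inputs $(\theta,1-\theta)$ with $\theta\in[0,1]$.

**Theorem 2** *Let $f$ be discriminating. Take a program with $n$ gates and $m$ outputs, and assume that $m=1$ or $r=3$. In polynomial time one can construct $y\in\mathbb Q^d$ with $d=O(n)$, an interval $I=[\lambda_-,\lambda_+]\subset[\frac12,\frac32]$, and $m$ disjoint pairs of features, one per output, with the following property.*

*There is a continuous surjection $\theta:I\to[0,1]$ such that, for every $\lambda\in I$, the groups of $\hat\beta(y,\lambda)$ are the pairs whose outputs vanish at $\theta(\lambda)$, together with singletons.*

Thus varying $\lambda$ runs the program on all its inputs, and the grouping displays the result.

**Theorem 3** *Let $f$ be discriminating.*

1. *For arbitrarily large $d$, there is a path on which two features fuse and split $2^{\Omega(d)}$ times. If $r=3$, there is a path with $2^{\Omega(d)}$ different groupings.*
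2. *The tuning problem is NP-complete.*
3. *For DFG it remains NP-complete with $I=[0,\infty)$.*

The last theorem concerns one value of $\lambda$. Consider a system $Ax=b$, $x\ge0$ with integer data. Let $W\ge1$ be its largest absolute entry. Let $N$ count its rows, its columns and the bits of its nonzero entries. For $0<\epsilon<1$, an *$\epsilon$-solution* is an $x\ge0$ with $\|Ax-b\|_1\le\epsilon$.

**Theorem 4** *Let $f$ be discriminating. For every such system and $\epsilon$ there is $y\in\mathbb Q^d$, with $d=O(N+\log(1/\epsilon))$ and $O(\log d)$ bits per entry, such that $\hat\beta(y,1)$ has*

- *one group, if the system has no $\epsilon$-solution;*
- *$\Omega(d)$ groups, if the system is feasible.*

*Deciding whether $\hat\beta(y,1)$ has one group is P-complete.*

*Moreover, suppose that (1) can be solved on such inputs, to objective error $\delta$, in time $d^{\kappa}\,\mathrm{polylog}(d/\delta)$ with $\kappa\ge1$. Then every system having a solution with $\|x\|_\infty\le M$, where $M\ge1$, can be $\epsilon$-solved in time $N^{\kappa}\,\mathrm{polylog}(NWM/\epsilon)$.*

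A high-accuracy proximal step for DFG as fast as sorting would therefore solve linear programs in nearly linear time. General solvers take roughly matrix multiplication time (Cohen, Lee, and Song 2021).

**Remark 1** *A fixed sparsity term $\lambda_1\|\beta\|_1$ does not remove the hardness. Symmetry and convexity give $R\ge0$, so $\|\hat\beta(y,\lambda)\|\le\|y\|$. For $t>\|y\|$, the sparse problem with data $y+(t+\lambda_1)\mathbf 1$ then has the positive solution $\hat\beta(y,\lambda)+t\mathbf 1$ for every $\lambda$.*

**Remark 2** *These are worst-case statements about exact groupings and high-accuracy solutions. In Theorems 2 and 3, $y$ has polynomially many bits, and the relevant interval and gaps are exponentially small. We make no claim about random data or coarse approximations.*

## Encoding Linear Systems in the Coefficients

This section gives the construction behind Theorems 2–4. Throughout, $f$ is discriminating.

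At a kink with distinct coordinates, the maximizing face contains an edge that is not parallel to any $e_i-e_j$. Its direction sums to zero, so it has at least three nonzero entries. Choose an edge $[a,a']$ for which $c=a-a'$ has the *largest* support, of size $s\ge3$. Every kink form then has at most $s$ nonzero coefficients.

After permuting the arguments of $f$ and possibly exchanging $a$ and $a'$, the support of $c$ is $[s]$ and

$$
c_1>0,\qquad c_2<0,\qquad c_3<0.
$$

We also regard $c$ as a vector in $\mathbb Z^s$. Fix $p\in\mathbb Z^r$ with $p_1\ne p_2$ at which the maximizers are exactly $a$ and $a'$. Such a point exists because the points with these maximizers form a nonempty relatively open cone in the hyperplane orthogonal to $c$. For DFG, take $c=(2,-1,-1)$ and $p=(1,0,2)$.

### Rows, Columns and Defects

An *addition system* consists of nonnegative variables and equations $z_i=z_j+z_k$, where $j=k$ is allowed. Its residual is

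$$
\operatorname{res}(z)=\sum_{\text{equations}}|z_i-z_j-z_k|+\sum_i(z_i)_-.
$$

Some variables may be marked as outputs. We assume that there is at most one output or that $s=3$.

**Relations.** Replace each equation, using two new variables $z'$ and $z''$, by

$$
c_1z_j+c_2z'=0,\qquad c_1z_k+c_3z''=0,\qquad c_1z_i+c_2z'+c_3z''=0.
$$

Subtracting the first two from the third gives $c_1(z_i-z_j-z_k)=0$. The new variables are positive multiples of $z_j$ and $z_k$. Each relation has the form $\sum_{i\in S}c_iz_{v_i}=0$, with $S\subset\{1,2,3\}$ and distinct variables $v_i$.

**Nodes.** Create one node for each variable. For each relation create a *block* $Q=(q_1,\dots,q_s)$ of new nodes. For each $i\in S$ create a *link* $(v_i,q_i,\dots)$, completed to length $s$ by $s-2$ private nodes.

Blocks and links are called *hyperedges*. A hyperedge $\Gamma$ defines the form $\Gamma(\zeta)=\sum_ic_i\zeta_{\Gamma_i}$ on vectors $\zeta$ indexed by nodes. Variable nodes and the nodes $q_i$ with $i\in S$ are *live*, and all other nodes are *null*.

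**Features.** Create a feature $(\nu,j)$ for each node $\nu$ and each $j\in[s]$. The *lines* are

- the *rows* $((\nu,1),\dots,(\nu,s))$, one for each node;
- the *columns* $((\Gamma_1,j),\dots,(\Gamma_s,j))$, one for each hyperedge $\Gamma$ and each $j$.

Complete each line $\ell$ to an $r$-tuple $T_\ell$ with $r-s$ private padding features. The *defect* of $\ell$ is $\xi_\ell(u)=\sum_ic_iu_{\ell_i}$. For DFG, it vanishes when the first value is the midpoint of the other two. Let $z(u)$ be the vector of row defects of the original variables.

**Twins.** For each output $o$, add a *twin* $o'$ of the feature $(o,1)$, and put $\Delta_o(u)=u_{(o,1)}-u_{o'}$. The feature $(o,1)$ comes first in every line containing it. Replacing it by $o'$ gives a *twin line*, with the same padding and with defect $\xi_\ell-c_1\Delta_o$. No line contains two features that have twins.

The total number $d$ of features is proportional to the size of the system. Null rows, columns and twin rows are called *rigid*. Define

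$$
V(u)=\sum_{\ell\text{ rigid}}|\xi_\ell(u)|+\sum_{\ell\text{ live row}}\xi_\ell(u)_-,\qquad \mathcal C=\{u:V(u)=0\},
$$

and let $\mathcal L\supset\mathcal C$ be the subspace on which all rigid defects vanish.

**Lemma 1** *There is a constant integer $C\ge1$ such that:*

1. *$\operatorname{res}(z(u))\le C\,V(u)$ for all $u$.*
2. *For $u\in\mathcal L$, the vector $z(u)$ satisfies the equations and $\Delta_o(u)=z_o(u)/c_1$. Such a $u$ lies in $\mathcal C$ if and only if $z(u)\ge0$.*
3. *Every real solution $z$ of the equations equals $z(u)$ for some $u\in\mathcal L$ with $\|u\|_\infty\le C\|z\|_\infty$.*

*Proof.* Let $\zeta_\nu$ be the defect of row $\nu$. Summing an $s\times s$ array in two orders gives

$$
\Gamma(\zeta)=\sum_jc_j\,\xi_{(\Gamma,j)}(u).
$$

So all hyperedge forms and all null coordinates of $\zeta$ are bounded combinations of rigid defects. Take a relation with block $Q$ and links $\Gamma^i$. Up to null coordinates,

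$$
\sum_{i\in S}c_i\Gamma^i(\zeta)-c_2Q(\zeta)=c_1\sum_{i\in S}c_i\zeta_{v_i}.
$$

Each rigid defect is used for at most one relation, which proves part 1.

On $\mathcal L$ all relations hold, and the links give $\zeta_{q_i}=-(c_1/c_2)\zeta_{v_i}$. Hence every live defect is a positive multiple of a coordinate of $z(u)$. The twin row gives $c_1\Delta_o=z_o$. This proves part 2.

For part 3, extend $z$ to all nodes by these formulas, with zero on null nodes. Put $u_{(\nu,1)}=\zeta_\nu/c_1$ and set all other coordinates to zero. ∎

### Excluding Unwanted Relations

The regularizer acts on every tuple, so the lines must not force any other short relation. Ignore the twins for now, and let $\mathcal X$ be the space on which all row and column defects vanish. Then

$$
\mathcal X=(\mathcal Z\otimes c^\perp)\oplus\mathbb R^{\text{padding}},
$$

where $\mathcal Z$ is the common kernel of the hyperedge forms and $c^\perp\subset\mathbb R^s$.

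**Lemma 2** *A nonzero linear form that vanishes on $\mathcal X$ and has at most $s$ nonzero coefficients is a multiple of the defect of a line.*

*Proof.* We first show that a nonzero combination of hyperedge forms with support of size at most $s$ uses only one hyperedge.

If it uses no block, then each used link puts its node $q_i$ and its private nodes in the support. These sets are disjoint and have size $s-1$. Since $2(s-1)>s$, only one link is used.

Suppose it uses a block. For each $i\in[s]$, either $q_i$ is in the support, or the link at $q_i$ is used and contributes a private node. These $s$ nodes exhaust the support. So no other block, and no link of another block, is used. The links of our block have distinct variable nodes, which therefore cannot cancel. Hence no link is used.

Now take a form as in the lemma. It has no padding coefficients, so it is a matrix $\Psi$ indexed by nodes and $[s]$. For each $b\in c^\perp$, the vector $\Psi b$ lies in $\mathcal Z^\perp$ and has support of size at most $s$. It is therefore a multiple of one hyperedge form.

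If $\Psi b=0$ for all $b$, every row of $\Psi$ is a multiple of $c$. Then $\Psi$ is a multiple of one row defect.

Otherwise some $\Psi b$ has the support of a hyperedge $\Gamma$. The nonzero entries of $\Psi$ are then exactly one entry $(\Gamma_i,j_i)$ for each $i\in[s]$, and every $\Psi b$ is a multiple of the form of $\Gamma$. So the functionals $b\mapsto b_{j_i}$ are proportional on $c^\perp$. Since $c$ has at least three nonzero entries, all $j_i$ coincide. Taking $b=\mathbf 1$ shows that $\Psi$ is a multiple of a column defect. ∎

**Lemma 3** *For any constant $K_0$, there is $\beta^0\in\mathbb Z^d$ with entries of size $d^{O(1)}$ such that:*

1. *For every line or twin line $\ell$, the maximizers in $f(\beta^0_{T_\ell})$ are exactly $a$ and $a'$. All defects and all $\Delta_o$ vanish at $\beta^0$.*
2. *Every kink form, and every difference of two coordinates, either exceeds $K_0$ in absolute value at $\beta^0$ or is a multiple of one defect or one $\Delta_o$.*
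3. *The rows of different variables occupy disjoint intervals.*

*The vector $\beta^0$ can be computed in nearly linear time, and also in logarithmic space.*

*Proof.* We first construct a vector $\bar\beta\in\mathcal X$ of the right shape. Number the variables $v=1,2,\dots$, let $D=2\|p\|_\infty+1$, and put

$$
\bar\zeta_v=-vD(p_2-p_1),\qquad \bar\zeta_{q_i}=p_i.
$$

On a link $(v,q_i,\dots)$, give position $k$ the value $\bar\zeta_v+\vartheta(p_k-p_1)$, where $\vartheta=vD+p_i/(p_2-p_1)\ge1$. This agrees with the values already given to positions 1 and 2.

Put $\bar\beta_{(\nu,j)}=\bar\zeta_\nu+p_j$. Every line now has the form $(\vartheta p_k+t)_{k\le s}$ for some $\vartheta\ge1$ and $t$, and we use the same formula for its padding. The entries of $\bar\beta$ are $O(d)$ and are multiples of $1/|p_2-p_1|$. Rows of different variables are at distance at least 1.

Next we construct a generic $\tilde\beta\in\mathcal X$. In $\mathcal Z$, we may solve each block for $q_1$ and then each link for its third node. So $\mathcal X$ has a parametrization in which each coordinate is a bounded integer combination of $O(1)$ parameters.

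Call a form *short* if it has integer coefficients, at most $s$ of them nonzero, and $\ell_1$ norm at most the largest $\ell_1$ norm of a kink form. A short form that does not vanish on $\mathcal X$ becomes a nonzero form $\sum_j\mu_j\pi_j$ in at most $k_0=O(1)$ parameters, with bounded integers $\mu_j$. Give the $j$th parameter the value

$$
\pi_j=\sum_{k=0}^{k_0-1}B^kj^k.
$$

The form then equals $\sum_kB^k\sum_j\mu_jj^k$. The inner sums are integers of size $O(d^{k_0})$, and by the Vandermonde determinant they are not all zero. For a large enough $B=O(d^{k_0})$, the leading nonzero term dominates. So a short form vanishes at the resulting $\tilde\beta$ only if it vanishes on $\mathcal X$.

Put $\beta^0=B_2(B_1\bar\beta+\tilde\beta)$. Here $B_2>K_0$ is a constant integer. The integer $B_1=d^{O(1)}$ is a multiple of $|p_2-p_1|$ that exceeds $\|\tilde\beta\|_\infty$ by a large constant factor. Give each twin the value of its original. Parts 1 and 3 survive this small perturbation within $\mathcal X$. For a short form, a nonzero contribution of $B_1\bar\beta$ is too large to cancel that of $\tilde\beta$.

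For part 2, take a form of the stated kind with absolute value at most $K_0$ at $\beta^0$. Its value is a multiple of $B_2$, hence zero. Identifying twins with their originals gives a short form that vanishes on $\mathcal X$.

If this form is nonzero, Lemma 2 shows that it is a multiple of a defect. Its support has size $s$, so no two features were identified, and the original form belongs to a line or a twin line. If it is zero, the original form is a combination of the $\Delta_o$. Only one can occur, because there is one output or $s=3$. ∎

### The Regularizer as an Exact Penalty

**Lemma 4** *For each sign $\varsigma\in\{+,-\}$ there is $g_\varsigma\in\frac12\mathbb Z^d$, with entries of size $O(d^{r-1})$, such that $\Phi_\varsigma(\beta)=R(\beta)-\langle g_\varsigma,\beta\rangle$ satisfies*

$$
\Phi_\varsigma(\beta^0+\varsigma u)\ge\tfrac12V(u)\quad\text{for all }u,\tag{3}
$$

$$
\Phi_\varsigma(\beta^0+\varsigma u)=0\quad\text{for }u\in\mathcal C,\ \|u\|_\infty\le1.\tag{4}
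$$

*Each $g_\varsigma$ is the average of $\nabla R$ at two explicit integer points where no kink form vanishes.*

*Proof.* Put $\phi_\nu=-1$ if $\nu$ is the third node of some hyperedge, and $\phi_\nu=0$ otherwise. Every $\Gamma(\phi)$ equals $-c_3$ or $-c_2-c_3$, so it is at least 1. Let $\chi^\pm_\nu=2$ on live nodes and $\chi^\pm_\nu=\pm2$ on null nodes. Define

$$
u^\pm_{(\nu,j)}=\pm3\|c\|_1\phi_\nu+\chi^\pm_\nu\,\mathbb I(j=1),
$$

with zero padding. Row $\nu$ has defect $c_1\chi^\pm_\nu$. Every column defect is positive at $u^+$ and negative at $u^-$.

Place the twins so that $\Delta_o(u^-)=1$ and $\Delta_o(u^+)$ is a constant integer exceeding all line defects at $u^+$. The signs are then as follows, where the last column comes from Lemma 1.

| Form | at $u^+$ | at $u^-$ | on $\mathcal C$ |
|---|---|---|---|
| live row, $\Delta_o$ | $+$ | $+$ | $\ge0$ |
| null row, column | $+$ | $-$ | $0$ |
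| twin row | $-$ | $+$ | $0$ |
| twin column | $-$ | $-$ | $\le0$ |

The entries of $u^\pm$ are bounded. Choose $K_0\ge2$ so that all kink forms that are nonzero at $\beta^0$ keep their signs within $\ell_\infty$-distance $\max_\pm\|u^\pm\|_\infty$ of $\beta^0$. By Lemma 3 and the table, no kink form vanishes at $\beta^0+\varsigma u^\pm$. Put

$$
g_\varsigma=\tfrac12\nabla R(\beta^0+\varsigma u^+)+\tfrac12\nabla R(\beta^0+\varsigma u^-).
$$

The table and F.1 give (4).

For (3), let $\beta=\beta^0+\varsigma u$, and let $a_T$ be the maximizer for the tuple $T$ at $\beta^0+\varsigma u^\pm$. Then

$$
R(\beta)-\langle\nabla R(\beta^0+\varsigma u^\pm),\beta\rangle=\sum_T\big(f(\beta_T)-\langle a_T,\beta_T\rangle\big),
$$

and all terms are nonnegative. For $T=T_\ell$, the maximizer is $a$ or $a'$. Comparing it with the other one shows that this term is at least $\big(\operatorname{sign}(\xi_\ell(u^\pm))\,\xi_\ell(u)\big)_-$. Averaging over $\pm$ gives $\frac12|\xi_\ell(u)|$ for each rigid $\ell$ and $\xi_\ell(u)_-$ for each live row. ∎

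## Theoretical Analysis

We now prove the four theorems in order.

### Proof of Theorem 1

An ordinal template is linear on each cone with a fixed ordering of the coordinates. Hence $R(\beta)=\sum_k\omega_k\beta_{(k)}$, where $\beta_{(1)}\le\dots\le\beta_{(d)}$. Each $\omega_k$ is a fixed linear combination of the numbers $\binom{k-1}{i-1}\binom{d-k}{r-i}$, $i\in[r]$. By F.2, $\omega$ is nondecreasing.

Sort $y$. By F.2, $\hat\beta$ is the isotonic regression of $y-\lambda\omega$, which takes linear time. Positions $k$ and $k+1$ receive different values exactly when, for all $i\le k<j$,

$$
\bar y_{[k+1,j]}-\bar y_{[i,k]}>\lambda\big(\bar\omega_{[k+1,j]}-\bar\omega_{[i,k]}\big),
$$

where bars denote averages. The factor of $\lambda$ is nonnegative. So each of the $d-1$ boundaries is present exactly below a threshold, and these thresholds are computable in polynomial time. ∎

### Proof of Theorem 2

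**Step 1: the system.** We prepend $O(1)$ gates to the program. If $\underline w$ and $\overline w$ are the minimum and maximum of the two new inputs, these gates compute

$$
\alpha_1=(3\underline w-\overline w)_+,\qquad \alpha_2=(\overline w-2\underline w)_+,
$$

and feed $(\alpha_1,\alpha_2)$ to the original program. This is possible because $\min\{x,x'\}=x-(x-x')_+$ and $\max\{x,x'\}=x'+(x-x')_+$. From now on $w_{-1},w_0$ are the new inputs, and $n$ counts all gates.

Two chains of $L$ doublings impose $(\sigma_1,\sigma_2)=2^L(w_{-1},w_0)$. Each gate gets two auxiliary variables $e,e'$. For a plus gate, impose $e=w_i+w_j$ and $w_k=e+e'$. For a minus gate, impose $e=w_k+w_j$ and $e=w_i+e'$.

The real solutions are freely parametrized by $(\sigma,w)\in\mathbb R^2\times\mathbb R^n$. The nonnegative solutions form the cone

$$
\mathcal K=\{(\sigma,w):\ \sigma\ge0,\ \ w_k\ge(w_i\pm w_j)_+\text{ for every gate}\}.
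$$

For $\sigma\ge0$, let $w(\sigma)$ denote the true gate values. They satisfy $w_k(\sigma)\le2^{k-L}\|\sigma\|_\infty$.

Apply the construction to this system, marking the outputs of the program, so that $d=O(n+L)$. Below, $P$ denotes a polynomial in $d$ that depends only on $f$ and may change from line to line. We take $L$ to be a large constant multiple of $n$, so that each quantity $P8^n2^{-L}$ is as small as required.

Let $\mathcal L_0=\{u\in\mathcal L:z(u)=0\}$. Let $J(\sigma,w)=J_1\sigma+J_2w$ be the shortest vector of $\mathcal L$ with row defects $(\sigma,w)$. By Lemma 1, $\mathcal C$ is the orthogonal sum of $\mathcal L_0$ and $J(\mathcal K)$, and

$$
\|J\|\le P,\qquad \|J(\sigma,w)\|\ge\|\sigma\|_\infty/\|c\|.\tag{5}
$$

In particular, $G=J_1^TJ_1$ is positive definite.

**Step 2: the tuning parameter moves the inputs.** A change of $\lambda$ pushes the solution along $g_\varsigma$, a vector we do not control. We show that it acts on $\sigma$ for at least one sign $\varsigma$.

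By (4), $\langle g_+,\beta^0\rangle=\langle g_-,\beta^0\rangle$. For small $u\in\mathcal C$, evaluate both $\Phi_+$ and $\Phi_-$ at $\beta^0+u$. Then (3) and (4) give

$$
\langle g_+-g_-,u\rangle\ge\tfrac12V(-u)\ge\tfrac12\sigma_1(u).
$$

By homogeneity this holds on all of $\mathcal C$. Apply it to $u=J(\sigma,w(\sigma))$ with $\sigma=(1,0)$. The part $J_2w(\sigma)$ contributes at most $P2^{n-L}\le\frac14$. So we can fix a sign $\varsigma$ for which $h=\varsigma g_\varsigma$ satisfies $\|J_1^Th\|\ge\frac18$.

The vector $\gamma=G^{-1}J_1^Th$ has norm at least $1/P$. Assume $|\gamma_1|\ge|\gamma_2|$; the other case is symmetric. Put

$$
\mu=\frac1{3/2-\gamma_2/\gamma_1}\in[\tfrac25,2],\qquad \rho=\frac{\mu}{\gamma_1},\qquad \sigma^t=(0,1)+t\rho\gamma\quad(0\le t\le1).
$$

Then $0<|\rho|\le P$. The point $\sigma^t$ moves from $(0,1)$ to $\mu(1,\frac32)$. It stays nonnegative, and its second coordinate stays at least $\frac35$.

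**Step 3: a projection evaluates the program.** For weights $M_k>0$ to be chosen, define $v$ and $b_t$ by

$$
\langle v,u\rangle=\langle G\sigma^0,\sigma(u)\rangle-\sum_{k=1}^nM_kw_k(u),\qquad b_t=v+t\rho h.
$$

Let $u_t$ be the projection of $b_t$ onto $\mathcal C$. Its row defects $(\sigma,w)$ minimize, over $\mathcal K$,

$$
E_t(\sigma,w)=\tfrac12\|J(\sigma,w)\|^2-\langle G\sigma^0,\sigma\rangle-t\rho\langle h,J(\sigma,w)\rangle+\sum_kM_kw_k.
$$

The minimum is at most $E_t(0,0)=0$, and the last sum is nonnegative. By (5), the minimizer satisfies $\|J(\sigma,w)\|\le P$ and $\|\sigma\|\le P$, whatever the weights. At the minimizer, the derivative of the first three terms in any $w_k$ is therefore at most a fixed polynomial $P_0$ in absolute value. Set $M_k=4P_08^{n-k}$.

Suppose that the inequality of gate $k$ is strict at the minimizer. Decrease $w_k$ at unit rate, and increase each later $w_l$ at rate $2^{l-k}$. This direction is feasible, because the two arguments of gate $l$ each change at rate at most $2^{l-1-k}$. The derivative of $E_t$ along it is at most

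$$
-M_k+\sum_{l>k}2^{l-k}M_l+2^{n-k+1}P_0\le-M_k+\tfrac13M_k+\tfrac12M_k<0.
$$

This is a contradiction, so $w=w(\sigma)$ exactly.

At the minimizer, and also at the feasible point $(\sigma^t,w(\sigma^t))$, setting $w$ to zero now changes $E_t$ by at most $P8^n2^{-L}$. Moreover,

$$
E_t(\sigma,0)=\tfrac12\|J_1(\sigma-\sigma^t)\|^2-\tfrac12\|J_1\sigma^t\|^2.
$$

Comparing the two points and using (5) gives $\|\sigma-\sigma^t\|_\infty\le\frac1{100}$.

Hence $\sigma\ne0$, and so $(\alpha_1,\alpha_2)\ne0$, for all $t$. At $t=0$ we have $\overline w\ge3\underline w$, so $\alpha_1=0$. At $t=1$ we have $\overline w\le2\underline w$, so $\alpha_2=0$. Thus $\theta=\alpha_1/(\alpha_1+\alpha_2)$ moves continuously from 0 to 1. By homogeneity and Lemma 1, $\Delta_o(u_t)=0$ exactly when output $o$ vanishes on $(\theta,1-\theta)$.

**Step 4: the projection is the solution path.** A cone defined by $O(d)$ bounded integer forms satisfies Hoffman's error bound with an explicit constant $H=2^{\mathrm{poly}(d)}$ (Hoffman 1952; Schrijver 1986, Chapter 10). That is,

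$$
\operatorname{dist}(u,\mathcal C)\le H\,V(u)\quad\text{for all }u.
$$

Choose a rational $\eta>0$ with $\eta|\rho|\le\frac12$ and $\eta\|b_t\|\le1/(4H)$ for all $t\in[0,1]$. Put

$$
y=\beta^0+g_\varsigma+\varsigma\eta v,\qquad \lambda=1-\eta\rho t.
$$

At $\beta=\beta^0+\varsigma u$, the objective in (1) equals, up to a constant,

$$
\tfrac12\|u-\eta b_t\|^2+\lambda\Phi_\varsigma(\beta^0+\varsigma u).
$$

By (4), the second term vanishes at $u=\eta u_t$. By (3), it is always at least $V(u)/4$. For the first term, convexity and the optimality condition of the projection give

$$
\tfrac12\|u-\eta b_t\|^2-\tfrac12\|\eta u_t-\eta b_t\|^2\ge\eta\langle u_t-b_t,u-\eta u_t\rangle\ge-\eta\|b_t\|\operatorname{dist}(u,\mathcal C)\ge-\tfrac14V(u).
$$

Therefore $\hat\beta(y,\lambda)=\beta^0+\varsigma\eta u_t$.

We have $\|\eta u_t\|_\infty\le1$, while coordinates of $\beta^0$ differ by more than 2 unless they are twins. So only twin pairs can be fused, and Step 3 says when they are. Let $I$ be the range of $\lambda$. All quantities are computed by rational linear algebra in polynomial time. ∎

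### Proof of Theorem 3

**Part 1.** On the inputs $(\theta,1-\theta)$, the constant 1 is available as their sum. With $O(k)$ gates, compute $t_1=\theta$ and

$$
x_j=(2t_j-1)_+,\qquad \bar x_j=(1-2t_j)_+,\qquad t_{j+1}=2t_j-2x_j\qquad(j\le k).
$$

The step $t_j\mapsto t_{j+1}$ is the tent map, which sends each half of $[0,1]$ onto $[0,1]$. So each of the $2^k$ choices of one number from every pair $\{x_j,\bar x_j\}$ is the set of positive ones for some $\theta$. The two numbers in a pair are never both positive.

The output $x_k$ switches between zero and positive $2^{k-1}$ times as $\theta$ goes from 0 to 1. The outputs $x_1,\dots,x_k$ take all $2^k$ zero patterns. Both claims follow from Theorem 2, since $d=O(k)$.

**Part 2.** Given a Boolean formula in conjunctive normal form, represent its literals by $x_j$ and $\bar x_j$. Add the literals of each clause, and output the minimum over the clauses. The output is positive for some $\theta$ exactly when the formula is satisfiable. By Theorem 2, this happens exactly when the partition into singletons occurs in $I$. So the tuning problem is NP-hard.

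For membership in NP, guess the order of the groups and, for each tuple $T$, a nonempty set $\mathcal A_T\subset\mathcal A$. Require each $a\in\mathcal A_T$ to be a maximizer at $\beta_T$. Also require

$$
y-\beta=\sum_T\sum_{a\in\mathcal A_T}\mu_{T,a}\,a^{(T)},\qquad \mu\ge0,\qquad \sum_{a\in\mathcal A_T}\mu_{T,a}=\lambda\in I,
$$

where $a^{(T)}$ places $a$ on the coordinates $T$. These are the optimality conditions of (1). Together with the grouping, they form a polynomial-size system of weak and strict linear inequalities in $(\beta,\mu,\lambda)$, which can be checked in polynomial time.

**Part 3.** We confine $\lambda$ to $I$ with two extra pairs of features. Before applying Lemma 4, append four padding features to $\beta^0$, with values

$$
Z,\quad Z+K_0+1,\quad 3Z,\quad 3Z+K_0+1.
$$

Take $K_0$ to be an integer, and let the integer $Z$ exceed the old $\|\beta^0\|_\infty+d^2$ by a large constant factor. Let $d$ now include the new features. The numbers $0,Z,3Z$ contain no progression, so every kink form involving a new feature exceeds $K_0$ in absolute value. Lemma 4 and the proof of Theorem 2 therefore apply unchanged. Apply them to the program of Part 2, obtaining $y$ and $[\lambda_-,\lambda_+]$.

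Now replace the four new entries of $y$ by

$$
Z,\quad Z+2(d-2)\lambda_-,\quad 3Z,\quad 3Z+2(d-2)\lambda_+.
$$

Consider the open box of radius $Z/10$ around $(0,\dots,0,Z,Z,3Z,3Z)$. On this box, (2) separates into a function of the old features and one term for each new pair $\{i,j\}$. That term is $(d-2)|\beta_i-\beta_j|$ plus a multiple of $\beta_i+\beta_j$.

For $\lambda\le2$ we have $\|\hat\beta-y\|_\infty=O(d^2)$, so the solution lies in the box both before and after the replacement. The old coordinates are therefore unchanged. A new pair is fused exactly when $|y_i-y_j|\le2\lambda(d-2)$.

For $\lambda>2$, the second new pair $\{i,j\}$ is always fused. Indeed, $R-(d-2)|\beta_i-\beta_j|$ is convex and invariant under swapping $i$ and $j$. So $\hat\beta_i>\hat\beta_j$ would imply $g_i-g_j\ge2(d-2)$ for all $g\in\partial R(\hat\beta)$, and hence

$$
0<\hat\beta_i-\hat\beta_j\le|y_i-y_j|-2\lambda(d-2)<0.
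$$

Take as target the partition whose only nontrivial group is the first new pair. It occurs exactly at those $\lambda\in[\lambda_-,\lambda_+)$ for which the output pair is separated. Separation is an open condition in $\lambda$, so such a $\lambda$ exists if and only if the formula is satisfiable. ∎

### Proof of Theorem 4

**The system.** Introduce a variable $\tau$ and consider $Ax=b\tau$. In each row, move negative terms to the other side and add $\tau$ to both sides. Compute the two sides $e,e'$ by doubling and adding. Equate them through a new variable $e''$ with $e''=e+e$ and $e''=e'+e'$.

This uses $O(N)$ equations. Each serves one row, and its residual is amplified by at most $W$. Including the negative parts of $x$, we get

$$
\|Ax_+-b\tau\|_1\le NW\operatorname{res}(z).\tag{6}
$$

Let $L=\lceil\log_2(NW/\epsilon)\rceil$. Add a chain of doublings from a variable $\tau_0$ to $\tau=2^L\tau_0$, so that $|\tau_0-2^{-L}\tau|\le\operatorname{res}(z)$ for every $z$. Also add $N+L$ *marker* variables, each equal to $\tau+\tau$. Apply the construction with no outputs, so that $d=\Theta(N+L)$.

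With $C$ from Lemma 1, let $\eta=1/(4C)$, and define $y$ by $\langle y,\beta\rangle=\langle g_+,\beta\rangle+\eta\,\tau_0(\beta)$. At $\lambda=1$, the objective minus its value at zero is

$$
F(\beta)=\tfrac12\|\beta\|^2-\eta\,\tau_0(\beta)+\Phi_+(\beta).
$$

All defects vanish at $\beta^0$, so (3) gives $\Phi_+(\beta)\ge V(\beta)/2$.

**Decoding.** If $F(\beta)<0$, then at $\beta$ we have

$$
\tfrac12V<\eta\tau_0\le\eta2^{-L}\tau+\tfrac14V,\qquad\text{hence}\qquad \operatorname{res}(z(\beta))\le CV<2^{-L}\tau.\tag{7}
$$

So $\tau>0$, and by (6) the vector $x_+/\tau$ is an $\epsilon$-solution. If no $\epsilon$-solution exists, then $F\ge0$ and $\hat\beta=0$, which has one group.

**Feasible systems.** Suppose there is a solution with $\|x\|_\infty\le M$. Lemma 1 and a rescaling give $u\in\mathcal C$ with $\|u\|_\infty\le1$ and $\tau_0(u)=\Omega(2^{-L}/(NWM))$. By (4), $\Phi_+$ vanishes on the ray through $\beta^0+u$. Minimizing along this ray gives

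$$
\min F\le-\frac{\eta^2\tau_0(u)^2}{2\|\beta^0+u\|^2}\le-\Big(\frac{\epsilon}{NWM}\Big)^{O(1)}.\tag{8}
$$

Thus (7) holds at $\hat\beta$. Every marker row then has positive defect, and so it is nonconstant.

The marker rows occupy disjoint intervals in $\beta^0$. On them, $y$ agrees with $g_+\in\partial R(\beta^0)$. By both parts of F.2, their ranges in $\hat\beta$ can overlap only at endpoints. Hence $\hat\beta$ has more than $N+L=\Omega(d)$ groups.

**P-completeness.** Linear feasibility is P-hard under logarithmic-space reductions (Dobkin, Lipton, and Reiss 1979). An infeasible system has a Farkas certificate of polynomial size (Schrijver 1986, Chapter 10), so it has no $\epsilon$-solution for a suitable $\epsilon=2^{-\mathrm{poly}(N)}$. Our reduction runs in logarithmic space, since its numbers have $O(\log d)$ bits and $g_+$ is a sum over at most $d^r$ tuples.

For membership in P, the solution is constant exactly when the centered $y$ lies in $\partial R(0)$. This is a linear feasibility problem of polynomial size.

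**Nearly linear time.** Everything except $g_+$ is computed in nearly linear time, and the assumed solver can compute $g_+$. Let $\beta$ be one of the two integer points in Lemma 4. For a large enough integer $B=O(d^{r-1})$, all kink forms have the same signs at $B\beta-\nabla R(\beta)$ as at $\beta$. Hence

$$
\hat\beta(B\beta,1)=B\beta-\nabla R(\beta).
$$

A point with objective error $1/16$ is at distance less than $1/2$ from this integer vector, so rounding recovers $\nabla R(\beta)$. Two calls therefore produce $y$. A third call, with error half the bound in (8), returns a point with $F<0$, which we decode as above. ∎

## Conclusion and Future Work

For shift-invariant, homogeneous polyhedral regularizers summed over all tuples of a fixed order, the sharp points introduced by DFG mark an exact boundary. Without them, the orthogonal solution path is a dendrogram. With them, it can follow an arbitrary ReLU program, the tuning problem is NP-complete, and one high-accuracy proximal step is as hard as linear programming.

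Three questions remain. We obtained exponentially many fusions and splits for every order, but exponentially many *different* groupings only for order three. The length of the DFG path on randomly perturbed data is unknown. Finally, the proofs do not cover the adaptive version of DFG, whose weights depend on the data.
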